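# A short proof of exactness and linear overhead for multi-label conformal prediction with label interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Label Powerset conformal prediction with $c$ labels, the prediction set $C$ must be extracted from $2^c$ binary vectors. For scores with pairwise label interactions, Najjar, Berthou and Vorobieva proved that their algorithm PBECP computes $C$ exactly. They also proved that it generates at most $(c-l_0+3)|C|+1$ vectors when the $l_0$ predicted labels carry no interaction penalty. We give a short, self-contained proof of both statements. Exactness follows by comparing the pruning tests directly with the vector to be reached. The complexity bound follows because only members of $C$ generate other vectors. This improves the bound to $(c-l_0+2)|C|$ for nonempty $C$, and the factor is optimal for PBECP. As a complement, we give a list-based algorithm whose bound needs no assumption on the predicted labels.

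**Keywords:** Multi-label Classification · Inductive Conformal Prediction · Label Powerset · Enumeration

## 1 Introduction

A multi-label classifier attaches a set of labels to each input, such as the topics of a document or the causes of an incident. Inductive Conformal Prediction (ICP) [9] describes the uncertainty of this answer by returning every label set whose non-conformity score is at most a calibrated threshold. Papadopoulos [8] introduced a score that penalizes implausible pairs of labels. With many labels, the candidates are too numerous to score one by one.

Maltoudoglou et al. [6] treat this problem for scores without interactions. Najjar, Berthou and Vorobieva [7] allow arbitrary nonnegative pairwise penalties and solve it with Prefix-Based Efficient Conformal Prediction (PBECP). More recently, Ledaguenel, Capelli and Lagniez [5] studied prediction sets through the flashlight method of enumeration, obtaining in particular linear delay for modular scores.

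The analysis in [7] builds two trees, each with a partial order and a monotone lower bound of the score. It compares a third bound with the first, and joins the trees through a disjoint decomposition of the prediction set. We prove the same result, for the same algorithm, from the signs and order of $c$ real numbers and the nonnegativity of the penalties.¹

The general ideas we use are classical. Avoiding repetitions through a unique parent is the principle of reverse search [1]. Pruning against a best possible completion is a standard way to list near-optimal solutions [2]. Up to reversal and complementation, the rule by which PBECP generates prefixes is a rule for listing subset sums that [10] attributes to Eppstein.

Section 2 states the problem, and Section 3 contains the whole proof. Section 4 is an independent extension, and Section 5 gives two examples.

¹ Our comparison is with the main text of [7], which defers several proofs, including that of the complexity bound, to an online appendix. Neither that appendix nor the full text of [5] was available to us. No result of either paper is used in our proofs.

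## 2 Problem Statement

### 2.1 Preliminaries

Write $[k]=\{1,\dots,k\}$. We identify $y\in\{0,1\}^c$ with the set of its 1 coordinates. Its largest element is denoted by $l(y)$, with $l(\emptyset)=0$.

Fix a classifier output $\hat y\in[0,1]^c$, a nondecreasing function $\varphi:\mathbb R^+\to\mathbb R$, and penalties $\mu_{i,j}\ge0$ for $i\le j$. The score and the prediction set are

$$s(y)=\sum_{i=1}^c\varphi(|\hat y_i-y_i|)+\mu(y),\qquad C=\{y: s(y)\le q\},$$

where $\mu(y)=\sum_{i\le j}\mu_{i,j}y_iy_j$. ICP obtains $q$ by calibration, but here it may be any real number. After renumbering the labels, we assume $\hat y_1\ge\dots\ge\hat y_c$.

**Definition 1.** Let $l_0$ be the number of labels with $\hat y_i>1/2$. Let $l_1$ be the largest $k\in\{0,\dots,l_0\}$ such that $\mu([k])=0$.

**Definition 2.** For an algorithm $A$, let $\mathcal G(A)$ be the set of vectors it generates. Its *usefulness ratio* is $|C|/|\mathcal G(A)|$.

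### 2.2 Main Contribution

The main result of [7] (Propositions 13, 14 and 16 there) has two parts.

- **Exactness.** PBECP returns $C$ and explores no vector twice.
- **Complexity.** If $l_1=l_0$, then $|\mathcal G(\mathrm{PBECP})|\le(c-l_0+3)|C|+1$.

Propositions 1 and 3 below give the first part. Proposition 4 gives the second with a better constant. The standing assumption $l_1\ge2$ of [7] is not needed.

## 3 PBECP: A direct analysis based on label costs

### 3.1 The algorithm

A *prefix* is a subset of $[l_1]$. We write prefixes as binary words of length $l_1$, where $1^k$ denotes $k\ge0$ ones and $u$ denotes a possibly empty word. The *root* is $r=1^{l_1}$.

Let $b_i=1$ for $i\le l_0$ and $b_i=0$ otherwise. PBECP tests the following quantities, for a prefix $p$ and for a vector $y$ with $l=l(y)<c$:

$$g(p)=\sum_{i\le l_1}\varphi(|\hat y_i-p_i|)+\sum_{i>l_1}\varphi(|\hat y_i-b_i|),$$

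$$Q(y)=\sum_{i\le l}\varphi(|\hat y_i-y_i|)+\varphi(1-\hat y_{l+1})+\sum_{i>l+1}\varphi(|\hat y_i-b_i|)+\mu(y).$$

To *generate* a vector means to construct it and put it in the waiting list $E$.

**Algorithm 1** PBECP [7], written as one loop

```
 1: generate r
 2: while E is not empty do
 3:     remove a vector y from E
 4:     if y is a prefix and g(y) ≤ q then
 5:         if s(y) ≤ q then output y
 6:         if y = r and l1 ≥ 1 then generate 1^(l1-1) 0
 7:         if y = 1^k 10 u then generate 1^k 01 u,
                and also 1^k 00 u provided g(1^k 01 u) ≤ q
 8:         generate y ∪ {j} for every label j > l1
 9:     if y is not a prefix then
10:         if s(y) ≤ q then output y
11:         if l(y) < c and Q(y) ≤ q then
                generate y ∪ {j} for every label j > l(y)
```

*In the terminology of [7], lines 1, 4, 6 and 7 are the prefix selection EPS, line 8 forms the first-stage completions, and lines 10–11 are the calls to CAECP. In [7] the prefix selection is finished first. The order is irrelevant, because the treatment of $y$ depends only on $y$.*

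### 3.2 Label costs

**Definition 3.** The *cost* of label $i$ is $a_i=\varphi(1-\hat y_i)-\varphi(\hat y_i)$. We write $a(y)=\sum_{i\in y}a_i$.

Since $\hat y$ is sorted and $\varphi$ is nondecreasing,

$$a_1\le\dots\le a_{l_0}\le0\le a_{l_0+1}\le\dots\le a_c.\tag{1}$$

For $x\in\{0,1\}$ we have $\varphi(|\hat y_i-x|)=\varphi(\hat y_i)+xa_i$. Substituting this, and using $\mu(p)=0$ for prefixes, gives

$$s(y)=s(\emptyset)+a(y)+\mu(y),\tag{2}$$

$$g(p)=s(p)+\sum_{l_1<i\le l_0}a_i,\qquad Q(y)=s(y)+a_{l(y)+1}+\sum_{l(y)+1<i\le l_0}a_i.\tag{3}$$

### 3.3 Exactness

**Proposition 1.** *No vector is generated twice. In particular, PBECP terminates.*

*Proof.* The root is generated only at line 1. Every other vector has a single possible parent. This parent is $r$ for $1^{l_1-1}0$, it is $1^k10u$ for $1^k01u$ and $1^k00u$, and it is $z\setminus\{l(z)\}$ for a non-prefix $z$. A first repetition would therefore require an earlier repetition of the parent. □

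**Proposition 2.** *Every prefix $p$ with $g(p)\le q$ is generated.*

*Proof.* By (2) and (3), $g-a$ is constant on prefixes. Suppose $p$ is the lexicographically largest counterexample. Then $p\ne r$. Also $p\ne1^{l_1-1}0$, because $g(r)\le g(p)\le q$ by (1), so line 6 is executed. Hence $p$ has the form $1^k01u$ or $1^k00u$. Since $a_{k+1}\le a_{k+2}\le0$,

$$g(1^k10u)\le g(1^k01u)\le g(p)\le q.$$

The word $1^k10u$ is lexicographically larger than $p$, so it is generated. It then generates $p$ at line 7, a contradiction. □

**Proposition 3 (Exactness).** *PBECP outputs exactly $C$.*

*Proof.* Every output passes the test $s\le q$. Conversely, let $z\in C$. Since the penalties are nonnegative, (2) gives

$$s(y)+a(z\setminus y)\le s(z)\le q\qquad\text{for all }y\subseteq z.\tag{4}$$

By (1) and (3):

- $g(p)-s(p)$ is the least cost of a set of labels above $l_1$;
- $Q(y)-s(y)$ is the least cost of a *nonempty* set of labels above $l(y)$.

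Indeed, a cheapest set consists of all available labels up to $l_0$. If there are none and one label is required, the first available label is cheapest.

Start from $p=z\cap[l_1]$ and add the other labels of $z$ in increasing order. By (4), $g(p)\le q$, and $Q(y)\le q$ for every vector $y\ne z$ of this sequence. So $p$ is generated by Proposition 2, lines 8 and 11 generate the rest of the sequence, and $z$ is output. □

### 3.4 Complexity

**Proposition 4 (Complexity).** *If $l_1=l_0$, then*

$$|\mathcal G(\mathrm{PBECP})|\le\max\{1,\ (c-l_0+2)|C|\}.$$

*In particular, if $C\neq\emptyset$, the usefulness ratio is at least $1/(c-l_0+2)$.*

*Proof.* When $l_1=l_0$, the sums in (3) are empty wherever the algorithm uses them. Thus $g(y)=s(y)$ at line 4, and $Q(y)=s(y)+a_{l(y)+1}\ge s(y)$ at line 11. Hence **only members of $C$ generate other vectors**.

If $r\notin C$, only $r$ is generated. Otherwise, each member of $C$ generates at most two prefixes and at most $c-l_0$ non-prefixes. The root generates at most one prefix, which leaves room to count the root itself. □

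This completes the proof of the result stated in Section 2.2.

*Remark 1.* The inequalities between neighbouring prefixes and the identity $g=s$ also appear in [7] (Propositions 12 and 15). So does the view of PBECP as a single traversal when $l_1=l_0$. The main saving comes from (4), which compares a test with the final target $z$, so that successive tests along the extension never have to be compared. This removes the auxiliary bound $m$ of [7], its partial order, its monotonicity, its comparisons with $Q$ and $s$, and the decomposition of $C$ into subtrees. The count in Proposition 4 uses only (1) and (3), and is independent of exactness.

*Remark 2.* The same argument covers the two preliminary algorithms of [7]. Both start from $\emptyset$, output the generated vectors with $s\le q$, and generate every $y\cup\{j\}$ with $j>l(y)$ when $y$ passes a test. The test is $Q(y)\le q$ for CAECP, and $s(y)+\sum_{l(y)<i\le l_0}a_i\le q$ for ECP. By (1) and (4), every proper initial segment of a member of $C$ passes both tests, so both algorithms are exact.

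## 4 Sweep: A list-based algorithm for arbitrary penalties

The functions $g$ and $Q$ and the hypothesis $l_1=l_0$ can all be dropped if we change the algorithm. We first fix the labels between $l_1+1$ and $l_0$, as in the method of backdoor sets [11]. We then grow a list one label at a time, as in classical subset-sum algorithms [3].

### 4.1 Definitions

**Definition 4.** For $t\subseteq[l_0]\setminus[l_1]$ and $i\le l_1$, let $a_i^t=a_i+\sum_{j\in t}\mu_{i,j}$. The *seed* of $t$ is

$$r_t=t\cup\{i\le l_1:a_i^t\le0\}.$$

The *schedule* of $t$ lists the labels of $[l_1]$ by nondecreasing $|a_i^t|$, followed by $l_0+1,\dots,c$.

For every prefix $p$, (2) gives $s(p\cup t)=s(t)+\sum_{i\in p}a_i^t$. Writing $\triangle$ for symmetric difference, we obtain

$$s(r_t\triangle D)=s(r_t)+\sum_{i\in D}|a_i^t|\qquad\text{for }D\subseteq[l_1].\tag{5}$$

### 4.2 Sweep algorithm

**Algorithm 2** Sweep

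```
1: for each t ⊆ [l0] \ [l1] do
2:     generate r_t;  L ← {r_t} if s(r_t) ≤ q, else L ← ∅
3:     for each label j in the schedule of t do
4:         for each y that is in L at the start of this round do
5:             if j > l0 or y is unmarked then
6:                 generate z = y △ {j}
7:                 if s(z) ≤ q then add z to L, unmarked; else mark y
8:     output L
```

*After one failed trial, a vector skips the remaining labels of $[l_1]$.*

**Proposition 5.** *For all nonnegative penalties, Sweep outputs exactly $C$, and*

$$|\mathcal G(\mathrm{Sweep})|\le(c-l_0+2)|C|+2^{\,l_0-l_1}.$$

*Proof.* Fix $t$. We show by induction on the rounds that $L$ consists of the members of $C$ that differ from $r_t$ only on labels already treated. This holds initially, and only such vectors are added.

In round $j$, let $z\in C$ differ from $r_t$ at $j$, and otherwise only on earlier labels of the schedule. Put $y=z\triangle\{j\}$. Then $s(y)\le s(z)$. For $j\le l_1$ this follows from (5). For $j>l_0$ it follows from (2), since $y=z\setminus\{j\}$ and $a_j\ge0$. Hence $y\in L$ by induction.

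If $y$ were skipped, then $j\le l_1$ and $y$ failed in an earlier round $i$. By (5) this would give

$$s(z)=s(y)+|a_j^t|\ge s(y)+|a_i^t|>q,$$

which is false. So $z$ is added, completing the induction. Every vector agrees with exactly one seed on $[l_0]\setminus[l_1]$, so the total output is $C$.

A generated vector outside $C$ is either one of the $2^{l_0-l_1}$ seeds or a failed trial. Each member of $C$ makes at most one failed trial on $[l_1]$ and at most $c-l_0$ afterwards. Adding the members of $C$ themselves gives the bound. □

*Remark 3.* Unless $\mathrm P=\mathrm{NP}$, no algorithm handles all penalties in time polynomial in the input size and $|C|$. Given a graph on $[c]$, take $\varphi(x)=x$, $\hat y=(1,\dots,1)$ and $q=c-k$, with $\mu_{i,j}=1$ on edges and $0$ elsewhere. Then $s(y)=c-|y|+e(y)$, where $e(y)$ counts the edges inside $y$. Deleting an endpoint of each such edge shows that $C\ne\emptyset$ exactly when the graph has an independent set of size at least $k$. This problem is NP-complete [4], and running such an algorithm for the time allowed for an empty output would decide it.

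## 5 Examples

Both examples use $\varphi(x)=x$.

**The factor in Proposition 4 is optimal.** Let $1\le l_0\le c$, and take $\mu=0$, $\hat y=1^{l_0}0^{c-l_0}$ and $q=1/2$. Then $C=\{r\}$. PBECP generates the root, one other prefix and $c-l_0$ non-prefixes. Its usefulness ratio is exactly $1/(c-l_0+2)$.

**PBECP does not satisfy the bound of Proposition 5.** Take $c=100$, $\hat y=(1,\dots,1)$ and $q=9$. Let $\mu_{i,i}=1$ for $i>90$, and let all other penalties vanish, so that $l_0=100$ and $l_1=90$. Each of the last ten labels contributes $1$ to the score whether it is present or absent, so $C=\emptyset$. However, $g(p)$ is the number of zeros in the word $p$. By Proposition 2, PBECP generates at least $\binom{90}{9}>7\times10^{11}$ vectors. Sweep generates only its $1024$ seeds.

## 6 Conclusion

Once the pruning tests are written in terms of label costs, the exactness of PBECP reduces to a comparison of neighbouring prefixes and inequality (4). Its complexity bound reduces to counting what one member of $C$ can generate, which also gives the optimal factor $c-l_0+2$. Sweep keeps this factor for arbitrary nonnegative penalties, at an additive cost of $2^{l_0-l_1}$.

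As in [7], these bounds count generated vectors. We have not compared running times on data.
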